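\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\vmid}{\mathrm{mid}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\snk}{\mathrm{snk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\begin{document}

\title{Fair Center Clustering in Sliding Windows:\\
Tight Conditional Time Bounds for Combinatorial Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fair center problem, each point has one of $\ell$ colors, each color has a
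quota of centers, and the quotas add up to $k$. Ceccarello, Pietracaprina, Pucci and
Vison\`a approximate it over a sliding window with update time quadratic in $k$ and
query time cubic in $k$. We determine how far combinatorial algorithms can reduce the
amortized time for one update plus one query, assuming the combinatorial $4$-clique
hypothesis. For a window of $n\ge k$ points, with $n$ and the aspect ratio polynomial
in $\ell$, the answer is
\[
k+\min\{\,n,\ \ell^2,\ k\ell^3/n\,\}
\]
up to a factor $\ell^{o(1)}$. The lower bound holds on the real line, for every
constant approximation ratio, for every choice of quotas, and with unlimited memory.
The upper bound is attained by a deterministic algorithm whose memory is independent
of $n$, with ratio $3+\epsilon$ in constant doubling dimension and $19+\epsilon$ in
general metrics. The main tool is an unconditional construction: in a graph whose
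arcs must leave in the order in which they came, $N^{1+o(1)}$ vertices suffice to
switch each of $N$ separate connections on and off $N$ times within one window length.
\end{abstract}

\section{Introduction}

Center-based clustering is a standard way of summarizing a large dataset. In the
$k$-center problem the summary consists of $k$ input points, and its quality is the
largest distance from an input point to the summary. When the points describe people,
one may also want to prevent any demographic group from dominating the summary. The
\emph{fair center} problem does so by coloring each point with its group and allowing
at most $k_i$ centers of color $i$, for $1\le i\le\ell$, where $k=\sum_i k_i$.

On a data stream it is often only the last $n$ points that should be summarized.
Ceccarello, Pietracaprina, Pucci and Vison\`a~\cite{CPPV25} gave the first fair center
algorithms for this sliding window model. They obtain ratio $3+\epsilon$ in constant
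doubling dimension and $31+O(\epsilon)$ in general metrics. For fixed $\epsilon$, both
algorithms take $O(k^2\log\Delta)$ time per arrival and $O(k^2\log\Delta+k^3)$ time
per query, where $\Delta$ is the aspect ratio. These bounds do not grow with $n$, but
they are far above the time $\Theta(k)$ needed to write a solution down. This paper
asks how much of the difference is unavoidable.

\subsection{Related work}

Fair center was studied as a summarization primitive in~\cite{KAM19}. It has
polynomial-time $3$-approximations~\cite{CLLW16,JNN20}, and this ratio is optimal
unless $\mathrm{P}=\mathrm{NP}$~\cite{The26}. Algorithms for insertion-only streams
appear, among others, in~\cite{Kale19,GLJC25}. Kale~\cite{Kale19} also proves an
$\Omega(k^2)$ space lower bound by encoding a bipartite graph as a set of far-apart
clusters of colored points, an encoding that we reuse. For unconstrained $k$-center in
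sliding windows, the relation between space and approximation is studied
in~\cite{CSS16,PPP22,GHM26}. We are not aware of earlier lower bounds on the running
time of sliding window fair center that are superlinear in $k$.

The closest time lower bounds concern dynamic graphs. Abboud and Vassilevska
Williams~\cite{AV14} showed, conditionally, that combinatorial algorithms for fully
dynamic $s$--$t$ reachability and bipartite perfect matching on $V$ vertices need
$V^{2-o(1)}$ time per operation. Jin and Xu~\cite[Theorem~1.9]{JX22} obtained the same
bound from the combinatorial $4$-clique hypothesis, even after arbitrary polynomial
preprocessing. Our clique reduction follows the pattern of these works. Their bounds
are for a model in which an edge can be inserted and soon deleted while a dense graph
stays in place. A sliding window forbids this: by the time a new edge leaves, the
dense graph has left too.

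The usual substitute for deletions is to roll back the algorithm's
memory~\cite{AV14}. Rollback gives only worst-case bounds, and it does not distinguish
sliding windows from insertion-only streams. Peng and Rubinstein~\cite{PR23} use it to
turn worst-case incremental algorithms into sliding window algorithms. Amortized
bounds from $4$-clique are known for partially dynamic shortest paths~\cite{GVW20},
but nothing similar can hold for incremental $s$--$t$ reachability, which takes linear
total time.

Our substitute for deletions uses lattice points on a sphere. This device is due to
Behrend~\cite{Beh46}, and it underlies the graphs with many large induced matchings of
Ruzsa and Szemer\'edi~\cite{RS78}. Alon, Moitra and Sudakov~\cite{AMS12} use related
geometry to obtain nearly complete graphs of this kind. What we add is a recursion
that uses the device to simulate deletions with first-in first-out updates.

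\subsection{Our contribution}

Call \emph{step time} the amortized time for one arrival followed by one query. For
$\ell\le k\le n$, let
\[
\Phi=\min\{n,\ \ell^2,\ k\ell^3/n\}.
\]
We prove the following results. Precise statements are in
Sections~\ref{sec:lower} and~\ref{sec:upper}.

\begin{itemize}
\item \emph{A lower bound} (Theorem~\ref{thm:lower}). Let $k$ and $n$ be fixed powers
of $\ell$. Under the combinatorial $4$-clique hypothesis, no combinatorial algorithm
with constant approximation ratio has step time $O((k+\Phi)^{1-\eta})$, for any
$\eta>0$. This holds for points on a line with polynomial aspect ratio and for every
choice of quotas, even if the algorithm has unlimited memory and sees the stream in
advance.

\item \emph{A matching algorithm} (Theorem~\ref{thm:upper}). For fixed $\epsilon$,
and given the smallest and largest distance in the stream, a deterministic
combinatorial algorithm achieves step time $O((k+\Phi)\log\Delta)$ with
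$O(k\ell\log\Delta)$ words of memory. Its ratio is $3+\epsilon$ if the stream has
constant doubling dimension, and $19+\epsilon$ in general metrics.

\item \emph{A switching construction} (Theorem~\ref{thm:board}), which is
unconditional and drives the lower bound. It also shows that, under the same
hypothesis, combinatorial algorithms need amortized time $V^{2-o(1)}$ for $s$--$t$
reachability and bipartite perfect matching even in a sliding window of edges
(Corollary~\ref{cor:graphs}).
\end{itemize}

For instance, let $\ell=k$ and $n=k^2$. Then the step time of~\cite{CPPV25} can be
lowered from cubic to quadratic in $k$. Under the hypothesis, no combinatorial
algorithm makes both its updates and its queries polynomially faster than the
quadratic updates of~\cite{CPPV25}. On insertion-only streams, amortized time
$O(k\log\Delta)$ is enough (see the end of Section~\ref{sec:upper}), so the extra
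factor $k$ is due to expiration. In general the term $\Phi$ is not monotone in the
window size. It grows until $n=\ell^2$, stays flat until $n=k\ell$, and then decays.

The restriction to combinatorial algorithms enters only through the hypothesis. The
reduction itself applies to every algorithm (Corollary~\ref{cor:all}).

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes the model and the hypothesis. Section~\ref{sec:lower}
gives the switching construction (Subsection~\ref{sec:board}) and the reduction
(Subsection~\ref{sec:reduction}). Section~\ref{sec:upper} describes and analyzes the
algorithm. Section~\ref{sec:conclusions} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. Logarithms are in base $2$.

\paragraph{Problem definition}
Points come from a metric space with distance $d$, and each has a color in $[\ell]$.
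The \emph{quotas} $k_1,\dots,k_\ell$ are positive integers with sum $k$. A
\emph{solution} for a pointset $W$ is a set $C\subseteq W$ having at most $k_i$ points
of color $i$, for every $i$. Its \emph{radius} is $\max_{x\in W}\min_{c\in C}d(x,c)$.
The least radius of a solution is $\OPT_W$, and a solution is
\emph{$\rho$-approximate} if its radius is at most $\rho\,\OPT_W$.

\paragraph{Doubling metric spaces}
A pointset has doubling dimension at most $D$ if each of its balls can be covered by
$2^D$ balls of half the radius. By repeated halving, a ball of radius $r$ contains at
most $(4r/r')^D$ points at pairwise distance greater than $r'$, for $0<r'\le r$.

\paragraph{Sliding windows model}
One point $x$ arrives at each step, and $t(x)$ is its arrival time. The window $W_t$
consists of the points with $t-n<t(x)\le t$, and we assume $n\ge k$. A query at step
$t$ writes out a solution for $W_t$. Let $\dmin$ and $\dmax$ be the smallest nonzero
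distance and the largest distance in the stream, and let
$\Delta=\max\{2,\dmax/\dmin\}$ be the \emph{aspect ratio}. We use a word RAM in which
a point takes $O(1)$ words and a distance is evaluated in $O(1)$ time.

An algorithm has \emph{step time} $\tau$ if, for every $t\ge n$, it spends at most
$\tau t$ time in total on a stream of $t$ points with a query after every arrival.
This total includes initialization.

\paragraph{The hypothesis}
Our lower bound assumes the following case of the combinatorial clique hypothesis
(see~\cite[Hypothesis~1.1]{JX22}).

\begin{hypothesis}\label{hyp}
For every $\eta>0$, no combinatorial algorithm decides in $O(X^{4-\eta})$ time whether
a graph on $X$ vertices has a $4$-clique.
\end{hypothesis}

As usual, ``combinatorial'' is an informal term that excludes fast matrix
multiplication and similar algebraic methods. It covers the algorithms
of~\cite{CPPV25,JNN20}, as well as our algorithm and our reduction. Several hypotheses
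about unrestricted algorithms have recently been refuted~\cite{AV26,Fis26}. To our
knowledge Hypothesis~\ref{hyp} stands: the known combinatorial improvements over
exhaustive search are subpolynomial~\cite{CLW26}.

\section{Lower bound for sliding windows}\label{sec:lower}

Consider the steps from $n$ to $2n$. During this period, each point is in the window
for a prefix of the period or for a suffix of it. We first show that arcs with
lifetimes of these two kinds can imitate connections that come and go many times. We
then use such connections to look for cliques, and finally turn the arcs into colored
points.

\subsection{Construction}\label{sec:board}

A \emph{timed graph} over the \emph{slots} $1,\dots,T$ is a directed multigraph in
which each arc has a \emph{lifetime}. A lifetime is either a prefix $[1,\mu]$ or a
suffix $[\lambda,T]$ of the slots. A \emph{permanent} arc has lifetime $[1,T]$, which
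we regard as a prefix. Reachability at slot $\theta$ refers to the arcs whose lifetime
contains $\theta$.

A \emph{schedule} with $L$ \emph{lanes} and $M$ \emph{phases} partitions the slots
into $M$ intervals, the phases, and specifies for each lane one subinterval of each
phase, possibly empty. A lane is \emph{on} at the slots of its subintervals, and
\emph{off} at the other slots. A \emph{switchboard} for the schedule is a timed graph
with distinct vertices $\vin(j)$ and $\vout(j)$, for all lanes $j$, such that at every
slot
\begin{equation}\label{eq:board}
\vin(j)\text{ reaches }\vout(j')
\quad\Longleftrightarrow\quad
j=j'\text{ and lane $j$ is on.}
\end{equation}

A single interval $[\lambda,\mu]$ is realized by two arcs in series, with lifetimes
$[1,\mu]$ and $[\lambda,T]$. Hence a schedule with one phase has a switchboard with at
most $3L$ vertices and $2L$ arcs. With $M$ phases, this method needs up to $LM$ middle
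vertices. Each vertex will cost one center, so the resulting lower bound would not
exceed the output size.

The next lemma shares the middle vertices among lanes and phases. Sharing creates
unwanted paths. These are cut by a second switchboard, which has slightly more lanes
but far fewer phases.

\begin{lemma}\label{lem:step}
There is a constant $c$ with the following property. Let $\Sigma$ be a schedule with
$L\ge4$ lanes and $M\le L$ phases, and let $m\ge2$ be an integer. Then there is a
schedule $\Sigma'$ over the same slots, with $\lceil M/m\rceil$ phases and $L'$ lanes,
where $L\le L'\le L\,2^{c\sqrt{\log L}}$, such that every switchboard for $\Sigma'$
extends to a switchboard for $\Sigma$ by adding at most $(m+2)L'$ vertices and $5LM$
arcs.
\end{lemma}

\begin{proof}
Group the phases of $\Sigma$ into $\lceil M/m\rceil$ \emph{eras} of at most $m$
consecutive phases each. The eras are the phases of $\Sigma'$.

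\emph{Vectors.}
Let $e=\lceil\sqrt{\log L}\,\rceil\ge2$, $q=2^e$, $g=e+4$ and
$B=\{0,\dots,q-1\}^g$. Since $q^e\ge L$, we may identify the lanes of $\Sigma$ with
distinct vectors of $B$. The squared Euclidean norm takes at most $gq^2$ values on
$B$. Some value $Q$ is therefore taken by at least
$q^{g-2}/g=q^e\cdot4^e/(e+4)\ge L$ vectors. Give each era $a$ its own vector
$v_a\in B$ with $\|v_a\|^2=Q$. For all eras $a$ and $a'$,
\begin{equation}\label{eq:sphere}
\ip{v_{a'}}{v_a}=Q-\tfrac12\|v_{a'}-v_a\|^2\le Q,
\qquad\text{with equality only if }a'=a.
\end{equation}

\emph{The schedule $\Sigma'$.}
Let $U=\{0,\dots,3q-1\}^g\times\{0,\dots,gq^2-1\}$. For $(x,s)\in U$, we call $x$ the
\emph{position} and $s$ the \emph{tag}. The lanes of $\Sigma'$ are the triples
$(i,x,s)$ with $i\in[3]$ and $(x,s)\in U$. Their number is
\[
L'=3^{g+1}g\,q^{g+2}=2^{e^2+O(e)}=L\,2^{O(\sqrt{\log L})},
\]
and clearly $L'\ge L$. In each era, a lane of $\Sigma'$ is on throughout or off
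throughout. In era $a$,
\begin{align*}
(1,x,s)\text{ and }(3,x,s)\text{ are on}&\iff s=\ip{x}{v_a},\\
(2,x,s)\text{ is on}&\iff s=\ip{x}{v_a}-2Q.
\end{align*}

\emph{The extension.}
Take a switchboard for $\Sigma'$, and write its terminals as $\vin'(\cdot)$ and
$\vout'(\cdot)$. Add vertices $\vin(j)$ and $\vout(j)$ for each lane $j$ of $\Sigma$,
and a vertex $\vmid(x,s,f)$ for each $(x,s)\in U$ and $f\in[m]$. For each lane $j$ of
$\Sigma$ and each era $a$, put $s=\ip{j}{v_a}$ and add the following arcs:
\[
\begin{array}{llcll}
\text{(A1)}&\vin(j)&\to&\vin'(1,j,s)&\text{permanent,}\\
\text{(A2)}&\vout'(1,j,s)&\to&\vmid(j+v_a,s,f)&\text{with lifetime }[1,\mu],\\
\text{(A3)}&\vmid(j+v_a,s,f)&\to&\vin'(2,j+2v_a,s)&\text{with lifetime }[\lambda,T],\\
\text{(A4)}&\vout'(2,j+2v_a,s)&\to&\vin'(3,j,s)&\text{permanent,}\\
\text{(A5)}&\vout'(3,j,s)&\to&\vout(j)&\text{permanent.}
\end{array}
\]
Here one pair (A2), (A3) is added for each $f$ such that lane $j$ has a nonempty
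interval $[\lambda,\mu]$ in the $f$-th phase of era $a$. All positions and tags above
lie in the ranges that define $U$. The numbers of new vertices and arcs are as
claimed. It remains to check~\eqref{eq:board} at a slot $\theta$ of an era $a$.

Suppose that lane $j$ is on at $\theta$, and let $s=\ip{j}{v_a}$. The lanes $(1,j,s)$,
$(2,j+2v_a,s)$ and $(3,j,s)$ of $\Sigma'$ are on in era $a$. Together with the five
arcs added for $j$, $a$ and the phase containing $\theta$, they form a path from
$\vin(j)$ to $\vout(j)$.

Conversely, take a path from $\vin(j)$ to $\vout(j')$ at slot $\theta$. The new arcs
enter the inner switchboard only at its inputs and leave it only at its outputs.
By~\eqref{eq:board} for $\Sigma'$, each visit to the inner switchboard goes from the
input to the output of one lane, and that lane is on. The new arcs preserve the tag.
So the path has the form
\[
\text{(A1)},\ \text{lane }(1,j,s),\ \text{(A2)},\ \text{(A3)},\
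\text{lane }(2,x,s),\ \text{(A4)},\ \text{lane }(3,j',s),\ \text{(A5)}
\]
for some $x$ and $s$. Let $a_1,a_2,a_3$ be the eras for which its arcs (A2), (A3),
(A4) were added. Then $x=j+v_{a_1}+v_{a_2}$ and $j'=x-2v_{a_3}$. Since the three inner
lanes are on in era $a$,
\[
s=\ip{j}{v_a}=\ip{x}{v_a}-2Q=\ip{j'}{v_a}.
\]
It follows that $\ip{v_{a_1}}{v_a}+\ip{v_{a_2}}{v_a}=2Q$ and $\ip{v_{a_3}}{v_a}=Q$.
By~\eqref{eq:sphere}, $a_1=a_2=a_3=a$, and hence $j'=j$. The arcs (A2) and (A3) of the
path were thus both added for era $a$, and they meet at a vertex $\vmid(j+v_a,s,f)$.
So both come from the interval $[\lambda,\mu]$ of lane $j$ in the $f$-th phase of era
$a$. Both are alive at $\theta$, which gives $\lambda\le\theta\le\mu$. Hence lane $j$
is on.
\end{proof}

The factor $m$ affects only the new vertices and not the number of inner lanes. It is
therefore not compounded when the lemma is iterated.

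\begin{theorem}\label{thm:board}
Every schedule with $N\ge4$ lanes and at most $N$ phases has a switchboard with
$N\,2^{O(\log^{3/4}N)}$ vertices and $N^2\,2^{O(\log^{3/4}N)}$ arcs. It can be
constructed in time $N^2\,2^{O(\log^{3/4}N)}$.
\end{theorem}

\begin{proof}
Let $p=\lceil\log^{1/4}N\rceil$ and $m=\lceil N^{1/p}\rceil=2^{O(\log^{3/4}N)}$. After
$p$ applications of Lemma~\ref{lem:step} a single phase is left, and we use two arcs
in series for each lane. One application increases the square root of the logarithm of
the number of lanes by at most $c/2$. So the final, and largest, number of lanes $L^*$
satisfies
\[
\log L^*\le\bigl(\sqrt{\log N}+cp/2\bigr)^2=\log N+O(\log^{3/4}N).
\]
There are at most $(p(m+2)+3)L^*$ vertices and $(5pN+2)L^*$ arcs in total. In each
application, the vectors $v_a$ are found by enumerating $B$, and $\Sigma'$ is
tabulated with one inner product per lane and era. This fits in the stated time.
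\end{proof}

\subsection{Reduction}\label{sec:reduction}

A \emph{timed network} is a timed graph with two distinguished vertices. The source
$\src$ has no entering arcs and at least one permanent leaving arc. The sink $\snk$
has no leaving arcs.

\begin{lemma}\label{lem:clique}
There is a nondecreasing integer function $\xi(N)=2^{O(\log^{3/4}N)}$ with the
following property. From a simple graph $G$ on $[N]$, $N\ge4$, one can build in
$O(N^2\xi(N))$ time a timed network with at most $N\xi(N)$ vertices and $N^2\xi(N)$
arcs, whose slots are the pairs $(u,w)\in[N]^2$, such that $\src$ reaches $\snk$ at
slot $(u,w)$ if and only if $uw$ is an edge of a $4$-clique of $G$.
\end{lemma}

\begin{proof}
Order the slots lexicographically, and let phase $u$ consist of the slots
$(u,\cdot)$. Use Theorem~\ref{thm:board} to build four disjoint switchboards with
lanes $[N]$, for the following schedules. In all four, a lane $x$ that is not adjacent
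to $u$ in $G$ is off throughout phase $u$. If $x$ is adjacent to $u$, then in the
second and third switchboards lane $x$ is on throughout phase $u$, while in the first
and fourth its interval is the single slot $(u,x)$.

Add permanent arcs from $\src$ to all inputs of the first switchboard, and from all
outputs of the fourth to $\snk$. For $i\in[3]$ and each ordered pair $(x,y)$ of
adjacent vertices of $G$, add a permanent arc from $\vout(x)$ in the $i$-th
switchboard to $\vin(y)$ in the next one. By~\eqref{eq:board}, $\src$ reaches $\snk$
at slot $(u,w)$ exactly when $G$ has a closed walk $w,x,y,w$ on neighbors of $u$.
Since $G$ has no loops, this says that $\{u,w,x,y\}$ is a $4$-clique.
\end{proof}

We now pass from networks to points. We combine the standard reduction from
reachability to bipartite matching (see~\cite{AV14}) with Kale's encoding of matchings
by clusters~\cite{Kale19}. To cover all values of the parameters, we place several
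networks in one stream and let them take turns in using the same colors. Let
\[
h=\min\{\ell,\lfloor\sqrt n\rfloor\},
\qquad
R=\bigl\lfloor\min\{k/h,\ n/h^2\}\bigr\rfloor\ge1 .
\]
We have $2Rh^4\ge\min\{kh^3,nh^2\}$. If $h=\ell$, this minimum is at least $n\Phi$.
Otherwise $h\ge\sqrt n/2$, and the minimum is at least $h^4\ge n^2/16$. In both cases,
\begin{equation}\label{eq:work}
n\Phi\le32\,Rh^4 .
\end{equation}

\begin{lemma}\label{lem:stream}
Fix an integer $\rho\ge1$ and arbitrary quotas, and suppose that $h\ge8$. Consider $R$
timed networks, each with at most $h/4$ vertices, $h^2/8$ arcs and $h^2$ slots. In
$O(n)$ time one can build a stream of $2n$ colored points on the line, with aspect
ratio $O(\rho kn)$, a partition of its points into \emph{sites}, and a step
$t(r,\theta)$ for each network $r$ and each of its slots $\theta$, such that the
following holds for $W=W_{t(r,\theta)}$.
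\begin{enumerate}
\item[(a)] A solution for $W$ has radius less than $1$ if it meets every site, and
radius greater than $\rho$ otherwise.
\item[(b)] Some solution for $W$ meets every site if and only if $\src$ reaches $\snk$
in network $r$ at slot $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Colors and sites.}
Call the $\lfloor\ell/2\rfloor$ colors with the smallest quotas \emph{working} colors,
and the others \emph{spare} colors. The working quotas add up to at most $k/2$, and
the spare quotas to at least $k/2$. In each network, give the vertices $v\ne\src$
distinct working colors $\chi(v)$. Different networks may use the same colors.

Create one \emph{vertex site} for each vertex $u\ne\snk$ of each network, one
\emph{filler site}, and $k_i-1$ \emph{blocking sites} for each working color $i$.
There are at most $Rh/4+1\le k/2$ vertex and filler sites. We can therefore give each
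of them a spare color so that each spare color $i$ goes to at most $k_i$ sites. The
total number of sites is at most $k$.

\emph{Items.}
Concatenate the slots of the $R$ networks into one time line, and call the slots of
network $r$ \emph{round $r$}. An \emph{item} has a site, a color, and a lifetime that
is a prefix or a suffix of the time line. We create the following items.
\begin{itemize}
\item Each blocking site of color $i$ gets an item of color $i$ that is always alive.
\item For each vertex $u\notin\{\src,\snk\}$, the site of $u$ gets an item of color
$\chi(u)$ that is always alive.
\item For each arc $(u,v)$ of network $r$, the site of $u$ gets an item of color
$\chi(v)$. Its lifetime is that of the arc, extended over all earlier rounds if it is
a prefix of round $r$, and over all later rounds otherwise.
\item Each vertex site of network $r$ gets up to two items of its spare color. One is
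alive in the rounds before $r$, if any, and one in the rounds after $r$, if any.
\end{itemize}
The number of items is $E\le k/2+R(3h/4+h^2/8)\le n/2+Rh^2/4<n$. At every slot, each
site other than the filler site has a live item. For the site of a source during its
own round, this item comes from the permanent arc leaving the source.

\emph{The stream.}
Build a list by going through the slots in order. For each slot, append the suffix
items whose lifetime starts there, then a \emph{checkpoint}, and then the prefix items
whose lifetime ends there. An item that is always alive counts as a prefix item.
Number the items $1,\dots,E$ in list order. Item $i$ arrives at step $i$ if it is a
prefix item, and at step $n+i$ if it is a suffix item. At each remaining step up to
$2n$, a point of the filler site arrives, with the spare color of that site.

If exactly $i$ items precede the checkpoint of slot $\theta$ in round $r$, set
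$t(r,\theta)=n+i$. The window $W_{n+i}$ contains the prefix items listed after the
checkpoint and the suffix items listed before it. These are precisely the items alive
at that slot. It also contains the filler point that arrived at step $n$, because
$i\le E<n$. So it meets every site.

Number the sites from $0$. If the point arriving at step $t$ belongs to site $z$,
place it at coordinate $(\rho+2)z+t/(2n)$. Two points of one site are at distance at
least $1/(2n)$ and less than $1$. Points of different sites are at distance greater
than $\rho$. This proves (a) and the bound on the aspect ratio. There are fewer than
$n$ items and at most $Rh^2\le n$ slots, so with bucket sorting the construction takes
$O(n)$ time.

\emph{Proof of (b).}
Suppose that network $r$ has a simple path from $\src$ to $\snk$ at slot $\theta$. For
each arc $(u,v)$ of the path, choose its item, which has color $\chi(v)$, in the site
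of $u$. For each vertex $u$ of network $r$ outside the path, choose the item of color
$\chi(u)$ in its site. These choices use each working color at most once. Add the
items of the blocking sites, and a point of the assigned spare color from each
remaining site. The resulting set respects the quotas and meets every site.

Conversely, take a solution that meets every site, and pick one of its centers in each
site. The blocking sites use $k_i-1$ centers of each working color $i$. In round $r$
the sites of network $r$ contain only working colors, so their centers have distinct
colors. Let $\chi(\pi(u))$ be the color of the center in the site of $u$. Then $\pi$
is an injection from the vertices other than $\snk$ to the vertices other than $\src$.
For each $u$, either $\pi(u)=u$ or $(u,\pi(u))$ is a live arc. The sequence
$\src,\pi(\src),\pi(\pi(\src)),\dots$ has no repetition, because $\pi$ is injective
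and $\src$ is not in its image. It therefore ends at $\snk$, and it is a path of live
arcs.
\end{proof}

Let $N$ be the largest integer with $N\xi(N)\le h/4$. Then $N=h^{1-o(1)}$, and for
large $h$ the networks of Lemma~\ref{lem:clique} satisfy the size conditions of
Lemma~\ref{lem:stream}. By (a), a $\rho$-approximate solution meets every site exactly
when some solution does, and this can be tested in time linear in its size. A number
between $\OPT_W$ and $\rho\,\OPT_W$ serves equally well, since it is at most $\rho$ in
exactly the same case. We have thus shown the following, with no hypothesis.

\begin{lemma}\label{lem:batch}
Let $h$ be sufficiently large. Suppose that an algorithm returns $\rho$-approximate
solutions, or numbers between $\OPT_{W_t}$ and $\rho\,\OPT_{W_t}$, with step time
$\tau\ge1$ on the streams of Lemma~\ref{lem:stream}. Then any $R$ graphs on at most
$N=h^{1-o(1)}$ vertices can all be tested for a $4$-clique in total time $O(n\tau)$.
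\end{lemma}

By~\eqref{eq:work}, exhaustive search on these graphs takes time at least
$n\Phi/h^{o(1)}$. This is the source of the lower bound.

\begin{theorem}\label{thm:lower}
Fix rational constants $\nu\ge\kappa\ge1$, $\rho\ge1$ and $\eta\in(0,1)$. For each
$\ell$, let $k=\lceil\ell^\kappa\rceil$ and $n=\lceil\ell^\nu\rceil$, and take any
quotas with sum $k$ that can be listed in $O(k)$ time. Under Hypothesis~\ref{hyp}, no
combinatorial $\rho$-approximation algorithm for sliding window fair center with these
parameters has step time $O((k+\Phi)^{1-\eta})$. This holds even for streams of $2n$
points on the line, with aspect ratio $O(kn)$, that are given to the algorithm in
advance.

If $\nu<\kappa+3$, then step time $O(\Phi^{1-\eta})$ is also impossible for
combinatorial algorithms that only return a number between $\OPT_{W_t}$ and
$\rho\,\OPT_{W_t}$.
\end{theorem}

\begin{proof}
We may assume that $\rho$ is an integer. Note that $\Phi=\Theta(\ell^\varphi)$, where
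$\varphi=\min\{\nu,2,\kappa+3-\nu\}$.

Writing solutions takes step time $\Omega(k)$. To see this, lay out $k$ monochromatic
sites as in Lemma~\ref{lem:stream}, with $k_i$ of them of color $i$, and let the stream
visit them cyclically. From step $n$ on, every $\rho$-approximate solution has $k$
centers. This proves the first statement when $\varphi\le\kappa$. For all that remains,
it suffices to rule out step time $O(\Phi^{1-\eta})$ when $\varphi>0$, for both kinds
of output.

Suppose that such an algorithm exists, and let $G$ be a graph on $X$ vertices, with
$X$ large. Choose $\ell=\lfloor X^{1/(2\kappa)}\rfloor$, so that $N\le\ell\le\sqrt X$
and $R\le k\le\sqrt X+1$. Split the vertices of $G$ into $\Theta(X/N)$ parts of size
at most $N/4$. Each quadruple of parts, with repetitions allowed, induces a graph on
at most $N$ vertices, and $G$ has a $4$-clique if and only if one of these graphs
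does. Their number is $Y=\Theta((X/N)^4)$, which is at least $R$. Test them in
$\lceil Y/R\rceil\le2Y/R$ batches using Lemma~\ref{lem:batch}. Extracting a batch from
the adjacency matrix of $G$ takes $O(RN^2)=O(n)$ time. By~\eqref{eq:work}, the total
time is
\[
O\Bigl(\frac YR\,n\,\Phi^{1-\eta}\Bigr)
=O\bigl(Yh^4\Phi^{-\eta}\bigr)
=O\bigl(X^4(h/N)^4\ell^{-\eta\varphi}\bigr)
\le X^{4-\eta\varphi/(2\kappa)+o(1)} .
\]
This contradicts Hypothesis~\ref{hyp}.
\end{proof}

The streams do not depend on the answers of the algorithm. So the theorem extends to
randomized algorithms that answer each query correctly with probability at least
$2/3$, provided that Hypothesis~\ref{hyp} is assumed for randomized algorithms. One
runs $O(\log X)$ independent copies and takes a majority at each checkpoint.

For unrestricted algorithms, Lemma~\ref{lem:batch} with $h=\ell$ and $R=1$ gives the
following.

\begin{corollary}\label{cor:all}
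If some algorithm, combinatorial or not, has constant approximation ratio and step
time $O(k^{c})$ for $\ell=k$ and $n=k^2$, on the line with polynomial aspect ratio,
then $4$-cliques in $N$-vertex graphs can be detected in time $N^{2+c+o(1)}$.
\end{corollary}

The construction also applies directly to streams of edges.

\begin{corollary}\label{cor:graphs}
Consider a stream of edges on $V$ vertices, with repetitions allowed, and the graph
formed by its last $V^2$ edges. Under Hypothesis~\ref{hyp}, for every $\eta>0$, no
combinatorial algorithm decides directed $s$--$t$ reachability, or the existence of a
bipartite perfect matching, after each arrival in amortized time $O(V^{2-\eta})$.
\end{corollary}

\begin{proof}
Take the network of Lemma~\ref{lem:clique} and let $V=2N\xi(N)+2$. For reachability,
the items are its arcs. For matching, take a left copy of each vertex other than
$\snk$ and a right copy of each vertex other than $\src$. The items are an edge
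$(u,v)$ for each arc $(u,v)$, with the same lifetime, and a permanent edge $(u,u)$ for
each $u\notin\{\src,\snk\}$. By the proof of Lemma~\ref{lem:stream}(b), a perfect
matching exists exactly when $\src$ reaches $\snk$. Use an edge between two new
vertices as the filler, and pad to $V$ vertices with isolated vertices in the first
case and isolated permanent edges in the second. There are fewer than $V^2$ items, so
they can be ordered into a stream of length $2V^2$ as in Lemma~\ref{lem:stream}. We
may assume $\eta<1$. The algorithm would then detect $4$-cliques in time
$O(V^{4-\eta})=N^{4-\eta+o(1)}$.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

Like~\cite{CPPV25}, which builds on~\cite{CSS16,PPP22}, the algorithm keeps attractors
and recent representatives for each guess of the radius. It selects centers by
matching well-separated pivots to colors, as the sequential
algorithms~\cite{CLLW16,JNN20} do. The time is saved in two ways. The matching is
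repaired by a search over the $\ell$ colors instead of being recomputed. Moreover, it
is repaired only when the data structure describes the whole window, which limits the
number of repairs.

\subsection{Algorithm}

Fix $\epsilon\in(0,1)$, and assume that $\dmin$ and $\dmax$ are known. The algorithm
has a parameter $\delta$. The \emph{doubling variant} uses $\delta=\epsilon/20$, and
the \emph{general variant} uses $\delta=2$. The set $\Gamma$ of guesses is the
geometric progression with ratio $1+\epsilon/20$ that starts at $\dmin/20$ and ends at
its first term that is at least $\dmax$. Thus $|\Gamma|=O(\log\Delta)$.

For each $\gamma\in\Gamma$, put $\sigma=(1+2\delta)\gamma$. The algorithm stores the
following for this guess.
\begin{itemize}
\item A \emph{cutoff} $b$, initially $0$. The structure describes the points that
arrived after step $b$.
\item A set $A$ of stream points, the \emph{attractors}. An attractor $a$ is
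\emph{young} if $t(a)>b$, and \emph{old} otherwise. It has a table with one entry per
color. An entry is empty or holds a \emph{representative}, which is a point of that
color within distance $\delta\gamma$ of $a$.
\item A set $P\subseteq A$ of \emph{pivots} at pairwise distance greater than
$2\sigma$. A pivot \emph{owns} the attractors within distance $\sigma$ of it, so each
attractor has at most one owner.
\end{itemize}
Let $H$ be the bipartite graph in which a pivot is adjacent to color $i$ if it owns an
attractor with a nonempty entry $i$. An \emph{assignment} maps some pivots to adjacent
colors, using each color $i$ at most $k_i$ times. It is \emph{complete} if it maps all
pivots.

The structure \emph{overflows} if $|P|>k$ or, in the general variant, if there are
more than $k$ young attractors. The guess is \emph{ready} at step $t$ if
$b=\max\{0,t-n\}$ at the end of that step.

\paragraph{Update procedure}
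Algorithm~\ref{alg:update} handles an arrival. Its subroutine \textsc{Promote} adds to
$P$, one at a time, an attractor at distance greater than $2\sigma$ from all pivots,
until no such attractor is left. A pivot stays in $P$ until it leaves $A$. The while
loop ends with $b\le t$, because $A$ is empty once $b=t$.

\begin{algorithm}[ht]
\caption{\textsc{Update}($x$), for a point $x$ of color $i$ arriving at step $t$}
\label{alg:update}
\ForEach{$\gamma\in\Gamma$}{
  \If{no young attractor is within distance $\delta\gamma$ of $x$}{
    add $x$ to $A$, with an empty table\;
  }
  choose a young attractor $a$ with $d(a,x)\le\delta\gamma$\;
  store $x$ in entry $i$ of $a$, overwriting its content\;
  \textsc{Promote}\;
  \While{$b<t-n$ or the structure overflows}{
    $b\leftarrow b+1$\;
    \If{the point that arrived at step $b$ is a representative}{
      erase its entry\;
      \lIf{that table is now empty}{remove its attractor from $A$ and $P$}
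    }
    \textsc{Promote}\;
  }
  \lIf{$b=\max\{0,t-n\}$}{bring a maximum assignment of $H$ up to date}
}
\end{algorithm}

\paragraph{Query procedure}
Take the smallest ready guess whose maximum assignment is complete. For each pivot,
output one representative of its assigned color, taken from an attractor that the
pivot owns.

\subsection{Analysis}

Three invariants hold after each call to \textsc{Promote}. First, every attractor has
a representative, and all representatives arrived after step $b$. Second, every
attractor is within distance $2\sigma$ of a pivot. Third, every point $y$ that arrived
after step $b$ is within distance $\delta\gamma$ of an attractor whose entry for the
color of $y$ is nonempty. The first two are immediate. For the third, the entry in
which $y$ was stored can be overwritten only by later points, so it is not erased
while $b<t(y)$.

\begin{lemma}\label{lem:correct}
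If $\gamma\ge\OPT_{W_t}$, then $\gamma$ is ready at step $t$ and $H$ has a complete
assignment. For any ready guess $\gamma$, a complete assignment yields a solution for
$W_t$ of radius at most $(3+8\delta)\gamma$.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ is not ready, so that $b-1\ge\max\{0,t-n\}$. Then the increase
of the cutoff from $b-1$ to $b$ was caused by an overflow. At that moment there were
$k+1$ points at pairwise distance greater than $2\gamma$, all with arrival time at
least $b$. Indeed, representatives of distinct pivots are more than
$2\sigma-2\delta\gamma>2\gamma$ apart, and in the general variant young attractors are
more than $\delta\gamma=2\gamma$ apart. These points lie in $W_t$, and two of them
have the same nearest optimal center. Hence $\OPT_{W_t}>\gamma$.

Now let $\gamma\ge\OPT_{W_t}$, so that $\gamma$ is ready, and fix an optimal solution.
Each pivot $p$ has a representative in $W_t$. So some optimal center $o_p$ is within
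distance $(1+\delta)\gamma\le\sigma$ of $p$, and these centers are distinct for
distinct pivots. By the third invariant, some attractor within distance
$\delta\gamma$ of $o_p$ has a representative of the color of $o_p$. This attractor is
owned by $p$. Assigning to each $p$ the color of $o_p$ is thus a complete assignment.

Finally, for a ready guess the output lies in $W_t$ and respects the quotas. A point
of $W_t$ is within $\delta\gamma$ of an attractor, which is within $2\sigma$ of a
pivot, which is within $\sigma+\delta\gamma$ of its center. These distances add up to
$(3+8\delta)\gamma$.
\end{proof}

\begin{lemma}\label{lem:size}
At all times $|A|=O(k)$ in the general variant. In the doubling variant,
$|A|=O(k\,(c'/\epsilon)^D)$, where $D$ is the doubling dimension of the stream and
$c'$ is an absolute constant.
\end{lemma}

\begin{proof}
A step adds at most one attractor, so it suffices to consider the end of a step.
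Attractors that are young at the same moment are more than $\delta\gamma$ apart. Let
$a'$ be the most recent old attractor, if there is one. Any old attractor $a$ has a
representative $x$ with $t(x)>b\ge t(a')$. Since $a$ was young when $x$ arrived, it
was young when $a'$ was created. So all the old attractors were young at one moment.

In the general variant there are never more than $k+1$ young attractors, and the claim
follows. In the doubling variant, $A$ is the union of two sets with pairwise distances
greater than $\delta\gamma$, and it is covered by at most $k$ balls of radius
$2\sigma$. Hence $|A|\le2k\,(8\sigma/(\delta\gamma))^D$.
\end{proof}

The next lemma is the usual augmenting path method, run on the colors alone.

\begin{lemma}\label{lem:assign}
Consider a bipartite graph between at most $k$ pivots and the $\ell$ colors, with at
most $n$ edges at any time. A maximum assignment can be maintained in $O(k\ell)$ words
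and in $O(\min\{n,\ell^2\})$ time per insertion or deletion of a pivot together with
its edges.
\end{lemma}

\begin{proof}
Say that a pivot is in class $i$ if it is assigned to color $i$, and in class $0$ if
it is unassigned. For $0\le i\le\ell$ and $i'\in[\ell]$, keep a doubly linked list
$\mathcal L(i,i')$ of the pivots of class $i$ that are adjacent to $i'$. Keep also the
size of each class, and the adjacency lists of the digraph on $\{0,\dots,\ell\}$ that
has an arc $(i,i')$ for each nonempty list. This digraph has $O(\min\{n,\ell^2\})$
arcs. Inserting a pivot, deleting it, or changing its class takes time proportional to
its degree.

After an insertion or a deletion, the current assignment is at most one pivot short of
maximum. An augmenting path exists if and only if, in the digraph, node $0$ reaches a
color whose quota is not exhausted. A breadth-first search finds a simple path of this
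kind, if there is one. For each arc $(i,i')$ of the path, select a pivot from
$\mathcal L(i,i')$, and then move each selected pivot to the corresponding class $i'$.
The selected pivots come from different classes, so they are distinct and there are at
most $\ell$ of them. Their degrees add up to at most $\min\{n,\ell^2\}$. Since
$\ell\le\min\{n,\ell^2\}$, the time bound follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\epsilon\in(0,1)$, let $n\ge k$, and suppose that $\dmin$ and $\dmax$ are known.
The general variant returns $(19+\epsilon)$-approximate solutions in every metric
space, using $O(k\ell\log\Delta)$ words and step time $O((k+\Phi)\log\Delta)$. The
doubling variant returns $(3+\epsilon)$-approximate solutions, within the same bounds
if the stream has constant doubling dimension.
\end{theorem}

\begin{proof}
\emph{Approximation.}
Suppose that $\OPT_{W_t}>0$. Then $\dmin\le\OPT_{W_t}\le\dmax$, and by
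Lemma~\ref{lem:correct} the query uses a guess of at most
$(1+\epsilon/20)\OPT_{W_t}$. The ratio is at most $(3+8\delta)(1+\epsilon/20)$, which
is at most $3+\epsilon$ in the doubling variant and $19+\epsilon$ in the general one.
If $\OPT_{W_t}=0$, the query uses the smallest guess. The radius is then at most
$19\dmin/20$, and so it is zero.

\emph{Attractors and pivots.}
Fix a guess. By Lemma~\ref{lem:size}, $|A|=O(k)$, so the tables and the structure of
Lemma~\ref{lem:assign} take $O(k\ell)$ words. Keep the representatives in a doubly
linked list ordered by arrival time. For each attractor, record its owner and the
number of pivots within distance $2\sigma$. Then each of the following operations
takes $O(k)$ time, by a scan of $A$: storing a point, increasing the cutoff, and
creating, promoting or removing an attractor. Each occurs at most once per stream
point, so their amortized cost is $O(k)$. A query takes $O(|\Gamma|+k)$ time, again by
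a scan of $A$.

\emph{Keeping the assignment.}
The structure of Lemma~\ref{lem:assign} holds the graph $H$ as it was at the last
ready step. At a ready step there are at most $n$ representatives, each accounting for
at most one edge, so this graph has at most $n$ edges. At the first ready step at
which a pivot is in $P$, we compute its neighborhood as a bit vector. This takes
$O(n)$ time, by one pass over the representatives. From then on, whenever an entry of
an attractor that it owns changes from empty to nonempty (a \emph{filling}) or is
erased, we recompute the affected bit by a scan of $A$ and mark the pivot. Overwriting
a nonempty entry does not change $H$.

At a ready step, we first delete from the structure the pivots that are marked or have
left $P$. We then insert the pivots of $P$ that are marked or new, and clear the
marks. Apart from these insertions and deletions and the neighborhoods of new pivots,
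the work is $O(k)$ per step, amortized.

\emph{Counting the repairs.}
Divide the stream into blocks of at most $n$ consecutive steps, all full except
possibly the last. Consider a block that contains a ready step, and let $t_1$ and
$t_2$ be its first and last ready steps. Step $t_1$ causes at most $2k$ insertions and
deletions, and at most $k$ computations of new neighborhoods.

At the end of step $t_2$ the cutoff is $\max\{0,t_2-n\}<t_1$. So no point that arrives
after $t_1$ is erased by the end of step $t_2$. Consequently, an entry filled during
$(t_1,t_2]$ stays nonempty through step $t_2$, and every erasure during this period
removes a point that was stored at the end of step $t_1$. At a ready step
$O(\min\{n,k\ell\})$ entries are nonempty. The period therefore has
$O(\min\{n,k\ell\})$ fillings and erasures. For the same reason, an attractor created
during the period is still in $A$ at step $t_2$. So only $O(k)$ distinct attractors
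exist during the period, and each is promoted at most once and removed at most once.

In total, the block has $O(k)$ computations of new neighborhoods and
$O(\min\{n,k\ell\})$ insertions and deletions. By Lemma~\ref{lem:assign}, they cost
\[
O\bigl(kn+\min\{n,k\ell\}\cdot\min\{n,\ell^2\}\bigr)=O\bigl(n(k+\Phi)\bigr),
\]
where we used $k\ell\ge\ell^2$. Initialization takes $O(k\ell)=O(kn)$ time, and a
stream of $t\ge n$ points has at most $2t/n$ blocks. Summing over the $O(\log\Delta)$
guesses completes the proof.
\end{proof}

Unlike the time bounds of~\cite{CPPV25}, those of Theorem~\ref{thm:upper} are
amortized, and they refer to the doubling dimension of the stream rather than that of
the current window.

We close with the comparison to insertion-only streams. There the cutoff stays at $0$,
and a guess can be abandoned when it overflows. The graph $H$ then only grows, and
after $t\ge k$ arrivals it has at most $k$ pivots and $t$ edges. There are at most $k$
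augmentations. Between two of them, the set of vertices reachable by alternating paths
from unassigned pivots only grows, so a single search, resumed as $H$ grows, takes
$O(t)$ time. The total per guess is $O(kt)$, which gives amortized time
$O(k\log\Delta)$ for every number of colors.

\section{Conclusions}\label{sec:conclusions}

For combinatorial algorithms and polynomially related parameters, and assuming the
combinatorial $4$-clique hypothesis, the step time of sliding window fair center is
$k+\min\{n,\ell^2,k\ell^3/n\}$ up to subpolynomial factors. The hardness comes from
matching clusters to colors as points expire. It is already present on the line and is
not relieved by a larger constant approximation ratio.

Two questions remain open. The first is the step time of unrestricted algorithms. Fast
matrix multiplication gives subquadratic update time for dynamic
reachability~\cite{BNS19}, so our reduction cannot yield the same exponent for them,
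and Corollary~\ref{cor:all} is all that we prove. The second is whether the overhead
$2^{O(\log^{3/4}N)}$ in Theorem~\ref{thm:board} can be made polylogarithmic.

\end{document}
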